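# Least Outlet Memory for the Stabilization of First-Order Partial Integro-Differential Equations with a Long State Delay and a Fixed Inner Loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much outlet history a boundary controller needs in order to stabilize a first-order hyperbolic partial integro-differential equation (PIDE) with continuous coefficients, an input delay $D_1$ and a state (recycle) delay $D_2$. The controllers are linear and time-invariant, with square-integrable gains on the current profile, on past inputs and on past outlet values. The first two gains form the inner loop and are arbitrary but independent of $D_2$. The outlet gain is free. For a nonzero recycle profile, two explicit thresholds $\gamma_1<\gamma_2$ on the recycle strength govern the least stabilizing outlet window as $D_2\to\infty$. Below $\gamma_1$, one finite window serves every $D_2$. Strictly between the thresholds, the least window is $D_2$ minus a term of exact order $\ln D_2$. From $\gamma_2$ on, it is $D_2$ minus an explicit constant, up to $o(1)$. The least window at $\gamma_1$ itself is not determined. We also find, to first order in $1/D_2$, the best growth bound attainable with windows of intermediate length.

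## 1. Introduction

When part of the outflow of a tubular reactor is returned through a pipe, the transport equation of the reactor acquires a delayed outlet term. Backstepping stabilizes the undelayed PIDE [2] and has been extended to the PIDE with recycle [3]. Zhong and Qi [1] recently treated an input delay $D_1$ and a state delay $D_2$ together, and obtained finite-time stabilization for either ordering of the two.

Equations of this kind are equivalent to integral delay equations [4]. For the latter, controllers built from finite windows of state and input history are constructed in [5, 6]. In all these designs, the windows are taken long enough for the design equations to be solvable. We know of no published lower bound on the window that a recycle delay requires.

The controller of [1] raises this question in a definite form. It has three terms, which act on the current profile, on past inputs and on past outlet values. Once $D_2\ge1+D_1$, the first two no longer depend on the recycle. The third reaches back to the far end of the recycle line. How short can this window be made if its gain is redesigned freely?

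One might expect a stronger recycle to require a larger fraction of the line. With the first two gains fixed, this is not what happens. Except possibly at one critical strength, the required fraction tends to $0$ or to $1$ as $D_2\to\infty$.

For a fixed equation, stability at large delay is governed by a frequency-wise gain condition [7]. That theory does not apply here, because the outlet gain may depend on $D_2$, may be arbitrarily large, and may occupy almost the whole line. We instead view a short window as a constraint on both ends of the impulse response of the characteristic function. A Wronskian estimate that is independent of the size of the gain then leads to a limiting interpolation problem with prescribed zeros.

Several ingredients are classical. Reflecting a stable function is the idea behind the Schur–Cohn test, and our bound on its logarithmic derivative is an analogue of Laguerre's inequality [8]. Logarithms and roots are standard tools for zero-free interpolation in strong stabilization [9, 10]. Norms of truncated convolutions occur in $H^\infty$ control of dead-time systems [11].

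For an inner loop independent of $D_2$ and a nonzero recycle profile, the contributions are the following.

1. For every recycle strength $\gamma$ with $|\gamma|\ne\gamma_1$, we determine whether the least window is bounded, is $D_2$ minus a logarithmic term, or is $D_2$ minus a constant. All three regimes occur for every plant in the class.
2. For $\gamma\neq0$, all windows $h$ with $h\to\infty$ and $(D_2-h)/\ln D_2\to\infty$ give the same optimal growth bound to first order, namely $\ln(|\gamma|/\gamma_1)/D_2$.

Section 2 formulates the problem. Section 3 derives the characteristic function and states the results. Section 4 analyzes the thresholds, and Section 5 proves the theorems. Section 6 gives an example, and Section 7 concludes.

*Notation:* Functions on an interval are extended by zero. We write $\hat\varphi(s)=\int_0^\infty e^{-st}\varphi(t)dt$ and call $\varphi$ the impulse response of $\hat\varphi$. The Hardy spaces $H^2$ and $H^\infty$ refer to $\mathbb C_+=\{\operatorname{Re}s>0\}$, and $P_x(\omega)=x/(\pi(x^2+\omega^2))$. Let

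$$\mathcal E_T=\{1-\hat\varphi:\ \varphi\in L^2(0,T)\text{ real}\}.$$

An element of $\mathcal E_T$ tends to $1$ at infinity in every right half-plane. It is *stable* if it has no zero with $\operatorname{Re}s\ge0$, and its reciprocal is then in $H^\infty$.

For $F_1,F_2\in H^\infty$, the relation $F_1\equiv_rF_2$ means $F_1-F_2\in e^{-rs}H^\infty$, that is, the impulse responses agree on $[0,r)$. It implies $|F_1-F_2|\le\|F_1-F_2\|_\infty e^{-r\operatorname{Re}s}$, so it passes to locally uniform limits of bounded sequences. Finally, $\|F\|_{[r]}$ is the operator norm on $L^2(0,r)$ of the causal system with transfer function $F$. It is at most $\|F\|_\infty$ and depends only on the class of $F$ under $\equiv_r$.

## 2. Problem statement

Consider the plant of [1], with the recycle strength $\gamma\in\mathbb R$ displayed separately:

$$u_t(x,t)=-u_x(x,t)+\gamma c(x)u(1,t-D_2)+\int_x^1f(x,y)u(y,t)dy,\tag{1}$$

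$$u(0,t)=U(t-D_1).\tag{2}$$

Here $x\in(0,1)$ and $D_1,D_2>0$, and the initial profile and histories are in $L^2$. The controller is

$$U(t)=\int_0^1k_0(x)u(x,t)dx+\int_0^{D_1}k_1(\theta)U(t-\theta)d\theta+\int_0^hg(\theta)u(1,t-\theta)d\theta.\tag{3}$$

We call $(k_0,k_1)$ the inner loop and $h>0$ the window.

**Assumption 1.** The real functions $c$ and $f$ are continuous on $[0,1]$ and $\{0\le x\le y\le1\}$, respectively, and $c\not\equiv0$. The gains $k_0\in L^2(0,1)$ and $k_1\in L^2(0,D_1)$ are real. The data $c,f,D_1,k_0,k_1$ do not depend on $D_2$ or $\gamma$.

The real gain $g\in L^2(0,h)$ may depend on all parameters, and no bound is imposed on it.

**Remark 1.** The choice $k_0=k_1=0$ gives feedback from the outlet alone. The inner loop of [1] is also covered when $D_2\ge1+D_1$. Indeed, in the notation of that paper, $F(x,y)$ vanishes for $x+D_2y\ge1$. The boundary values $K(x,1)$ and $J(s,1)$ are then zero, so the gains $J(1,\cdot)$ and $J(\cdot,0)$ do not involve the recycle.

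Let

$$V(t)=\|u(\cdot,t)\|_{L^2}^2+\int_{t-D_1}^t|U(\theta)|^2d\theta+\int_{t-\max\{D_2,h\}}^t|u(1,\theta)|^2d\theta .$$

The growth bound $\alpha(g)$ is the infimum of the real $\sigma$ for which some constant $C$ gives $V(t)\le Ce^{2\sigma t}V(0)$ for all solutions. Exponential stability means $\alpha(g)<0$. We study

$$\alpha^*(h,D_2)=\inf_{g\in L^2(0,h)}\alpha(g),\qquad h^*(D_2)=\inf\{h>0:\ \alpha^*(h,D_2)<0\}.$$

## 3. Reduction and main results

### 3.1. Backstepping transformation

We use the observer form of Bernard and Krstic [12]. Let $K$ solve

$$K_x+K_y=f(x,y)-\int_x^yK(x,\theta)f(\theta,y)d\theta,\qquad K(0,y)=0 .$$

Integration along characteristics and successive approximations give a continuous solution, with $j$th increment at most $(\|f\|_\infty x)^j/j!$. Put $\mathcal Ku(x)=\int_x^1K(x,y)u(y)dy$. The Volterra transformation $w=(I-\mathcal K)u$ is invertible and preserves both boundary values. An integration by parts gives

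$$w_t+w_x=a_0(1-x)u(1,t)+\gamma b_0(1-x)u(1,t-D_2),$$

where $a_0(1-x)=K(x,1)$ and $b_0(1-x)=((I-\mathcal K)c)(x)$ for $0\le x\le1$.

Set $\eta(t)=u(1,t+1)$. Following characteristics, we obtain

$$w(x,t)=\eta(t-x)-\int_0^{1-x}\big[a_0(\theta)\eta(t-x-\theta)+\gamma b_0(\theta)\eta(t-x-\theta-D_2)\big]d\theta.\tag{4}$$

Let $m=(I-\mathcal K^*)^{-1}k_0$, and let $m_a$ and $m_b$ be the restrictions of $m-m*a_0$ and $m*b_0$ to $(0,1)$. By (4), the closed loop becomes

$$\begin{aligned}\eta(t)&=(a_0*\eta)(t)+\gamma(b_0*\eta)(t-D_2)+U(t-D_1),\\U(t)&=(k_1*U)(t)+(m_a*\eta)(t)-\gamma(m_b*\eta)(t-D_2)+(g*\eta)(t-1).\end{aligned}\tag{5}$$

With $D=1+D_1$, its characteristic determinant is

$$\Delta(s)=A(s)-\gamma e^{-D_2s}B(s)-e^{-Ds}\hat g(s),\tag{6}$$

where

$$A=(1-\hat k_1)(1-\hat a_0)-e^{-D_1s}\hat m_a,\qquad B=(1-\hat k_1)\hat b_0-e^{-D_1s}\hat m_b .$$

Thus $A=1-\hat a$ and $B=\hat b$, with real $a,b\in L^2(0,D)$ independent of $D_2$ and $\gamma$. For $Q=1-\hat k_1-e^{-D_1s}\hat m$ we have

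$$A\equiv_DQ(1-\hat a_0),\qquad B\equiv_DQ\hat b_0.\tag{7}$$

Since $Q$ acts invertibly on $L^2(0,D)$ and $b_0\ne0$, it follows that $b\ne0$.

**Lemma 1.** *One has $\alpha(g)=\sup\{\operatorname{Re}s:\Delta(s)=0\}$. In particular, the closed loop is exponentially stable if and only if $\Delta$ is stable.*

**Proof.** Given the outlet history, (4) is a Volterra equation of the second kind for $\eta$ on $(t-1,t)$. Hence $V(t)$ is equivalent to the sum of the squared $L^2$ norms of $\eta$ on $(t-1-\max\{D_2,h\},t)$ and of $U$ on $(t-D_1,t)$.

Treat the initial histories in (5) as forcing terms and multiply by the adjugate matrix. This gives $\Delta\cdot(\hat\eta,\hat U)=\hat\varphi$, where $\varphi$ has support in a fixed bounded interval and $\|\varphi\|_{L^2}^2\le CV(0)$. If $\Delta$ has no zero in $\operatorname{Re}s\ge\sigma$, then $1/\Delta$ is bounded there. The Paley–Wiener theorem gives $\|e^{-\sigma t}(\eta,U)\|_{L^2}^2\le C'V(0)$, so $\alpha(g)\le\sigma$.

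Conversely, a zero $s_0$ of $\Delta$ gives a solution of (5) proportional to $e^{s_0t}$. The last assertion follows because every right half-plane contains only finitely many zeros. ∎

### 3.2. Main results

Let $\beta\in(0,D]$ be the right endpoint of the support of $b$. For $D_2\ge D$, the last term of (6) can cancel the recycle term once the window reaches

$$h_0=D_2+\beta-D .$$

Let $\ell$ be the restriction of $\sum_{j\ge1}a^{*j}/j$ to $(0,D)$. The series converges in $L^2(0,D)$ because $\|e^{-xt}a\|_{L^1}<1$ for large $x$, and $A\equiv_De^{-\hat\ell}$. Define

$$N(s)=e^{-\beta s}B(-s),\qquad M=Ne^{\hat\ell},\qquad W(\omega)=-\ln|M(i\omega)|.\tag{8}$$

The impulse response of $N$ is the reversed function $b(\beta-t)$. On $(0,D)$, the impulse response of $M$ is that of $N/A$. The two thresholds are

$$\ln\gamma_1=\inf_{\substack{v\in L^2(0,D;\mathbb C)\\ \|v\|=1}}\frac1{2\pi}\int_{\mathbb R}W(\omega)|\hat v(i\omega)|^2d\omega,\qquad\gamma_2=\frac1{\|M\|_{[D]}}.\tag{9}$$

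**Theorem 1.** *Under Assumption 1, $0<\gamma_1<\gamma_2<\infty$, and the following hold.*

*(i) If $|\gamma|<\gamma_1$, there are a window $h$ and a gain $g\in L^2(0,h)$ for which (1)–(3) is exponentially stable for every $D_2>0$.*

*(ii) If $\gamma_1<|\gamma|<\gamma_2$, there is $C>1$ such that, for all large $D_2$,*

$$C^{-1}\ln D_2\le D_2-h^*(D_2)\le C\ln D_2 .$$

*(iii) If $|\gamma|\ge\gamma_2$, the equation $|\gamma|\,\|M\|_{[r]}=1$ has a unique solution $r_\gamma\in(0,D]$. One has $h^*(D_2)\ge h_0-r_\gamma$ for every $D_2\ge D$, and*

$$h^*(D_2)=h_0-r_\gamma+o(1)\qquad(D_2\to\infty).$$

**Theorem 2.** *Let Assumption 1 hold and let $\gamma\ne0$. If $h=h(D_2)$ satisfies $h\to\infty$ and $(D_2-h)/\ln D_2\to\infty$, then*

$$\lim_{D_2\to\infty}D_2\,\alpha^*(h,D_2)=\ln\frac{|\gamma|}{\gamma_1}.$$

For instance, the windows $\ln D_2$, $D_2/2$ and $D_2-\sqrt{D_2}$ are equally good to first order. Both theorems are proved in Section 5.

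## 4. Analysis of the thresholds

We use four classical results.

**(F1) Canonical factorization [13, 14].** A nonzero $F\in H^\infty$ is the product of a Blaschke product, a factor $e^{-\tau s}$, a singular inner function with measure on the imaginary axis, and an outer function $O$. One has $\tau=-\limsup_{x\to\infty}x^{-1}\ln|F(x)|$, and $F\equiv_r0$ exactly when $\tau\ge r$. The singular factor is trivial if $F$ extends holomorphically across the axis. The function $\ln|F(i\omega)|$ is Poisson integrable, its Poisson integral is $\ln|O|$, and $\ln|O(x)|=o(x)$.

**(F2) Sarason's theorem [15].** For $F\in H^\infty$ and $r>0$, there is $Y\equiv_rF$ with $\|Y\|_\infty=\|F\|_{[r]}$.

**(F3) Nyman's theorem [16].** Consider a linear subspace of $L^1(0,\infty)$ that is invariant under right translations. It is dense if its Laplace transforms have no common zero in $\operatorname{Re}s\ge0$ and there is no interval $(0,\varepsilon)$ on which all its elements vanish.

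**(F4) The Fejér–Riesz–Akhiezer theorem [14].** A nonnegative integrable function whose Fourier transform is supported in $[-D,D]$ equals $|\hat v(i\omega)|^2$ for some $v\in L^2(0,D;\mathbb C)$.

The function $M$ is entire and belongs to $H^2\cap H^\infty$. By the choice of $\beta$, $M\not\equiv_r0$ for every $r>0$. Thus (F1) gives

$$M=\mathcal BO,\tag{10}$$

where $\mathcal B$ is a Blaschke product and $O\in H^2\cap H^\infty$ is outer. Since $W$ is bounded below and Poisson integrable, $0<\gamma_1<\infty$.

**Lemma 2.** *Let $F\in H^2\cap H^\infty$ satisfy $F\not\equiv_r0$ for all $r>0$. Then $\|F\|_{[r]}$ is attained, is continuous and strictly increasing in $r$, and tends to $0$ as $r\to0$.*

**Proof.** The truncated convolution operator $\mathcal T_r$ is nonzero and Hilbert–Schmidt. It is continuous in $r$ in the Hilbert–Schmidt norm and tends to $0$ with $r$. It remains to prove strict monotonicity.

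Suppose that $\|\mathcal T_{r'}\|=\|\mathcal T_r\|$ with $r'>r$, and let $v$ be a maximizing vector for $\mathcal T_r$. Every translate $v(\cdot-t)$ with $0\le t\le r'-r$ is then maximizing for $\mathcal T_{r'}$. These translates are linearly independent, which contradicts the compactness of $\mathcal T_{r'}^*\mathcal T_{r'}$. ∎

In particular, $0<\gamma_2<\infty$, and $r_\gamma$ is well defined. The next result identifies $\gamma_1$ as the threshold of an interpolation problem.

**Proposition 1.** *Let $\gamma\ne0$.*

*(a) If $|\gamma|<\gamma_1$, there is a stable $R\in\mathcal E_{T_0}$, for some $T_0>D$, with $R\equiv_DA$ and $\|\gamma B/R\|_\infty<1$.*

*(b) Suppose that $\|\Theta\|_\infty\le1$, that $\Theta\equiv_D\gamma M$, and that $\Theta$ and $M$ have the same zeros in $\mathbb C_+$, with multiplicities. Then $|\gamma|\le\gamma_1$.*

**Proof.** (a) The function $W_\gamma=W-\ln|\gamma|$ is continuous from $\mathbb R\cup\{\infty\}$ to $(-\infty,+\infty]$, with value $+\infty$ at infinity. In the real space $C(\mathbb R\cup\{\infty\})$, consider the nonempty open convex set $\{\varphi:\varphi<W_\gamma\}$ and the subspace

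$$\{\omega\mapsto\operatorname{Re}\hat\lambda(i\omega):\ \lambda\in C_c((D,\infty);\mathbb C)\}.$$

Suppose they are disjoint. The Hahn–Banach theorem gives a measure $\mu\ne0$ that annihilates the subspace and is negative on the open set. That set is invariant under subtraction of nonnegative functions, so $\mu\ge0$. Testing with $\min\{W_\gamma,j\}-1/j$ and letting $j\to\infty$ gives $\int W_\gamma d\mu\le0$. In particular, $\mu$ has no mass at infinity.

The Fourier transform of $\mu$ vanishes outside $[-D,D]$. By (F4), $d\mu=|\hat v|^2d\omega$ with $v\ne0$. But then (9) gives $\int W_\gamma d\mu>0$, a contradiction.

Hence $\operatorname{Re}\hat\lambda<W_\gamma$ for some $\lambda$. Since $W_\gamma$ is even, we may replace $\lambda$ by its real part. The function $F=e^{-\hat\ell-\hat\lambda}$ is invertible in $H^\infty$ and satisfies $F\equiv_DA$ and $\|\gamma B/F\|_\infty<1$. The impulse response of $F-1$ is in $L^1\cap L^2$. Truncating it at a large time $T_0$ preserves these three properties and gives $R$.

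(b) Write $\Theta=\mathcal B\Theta_0$. Then $\Theta_0$ has no zeros, $|\Theta_0|\le1$, and $\Theta_0\equiv_D\gamma O$ by (F1). Since $\ln|O(x)|=o(x)$, a suitable branch of $L=\log(\Theta_0/(\gamma O))$ satisfies

$$|L(x)|\le e^{-(D-o(1))x}\qquad(x\to\infty).$$

The function $L$ is a difference of two holomorphic functions with real parts bounded above. It is therefore $O(|s|^2)$ on $\operatorname{Re}s\ge\delta$ for each $\delta>0$. By (F1), $L(s+\delta)/(1+s)^2\equiv_D0$.

For $v\in C_c^\infty(0,D)$, it follows that $L(s+\delta)\hat v(s)$ lies in $e^{-Ds}H^2$ and is orthogonal to $\hat v$. Taking real parts,

$$\int\ln|\gamma O(\delta+i\omega)|\,|\hat v(i\omega)|^2d\omega=\int\ln|\Theta_0(\delta+i\omega)|\,|\hat v(i\omega)|^2d\omega\le0 .$$

Now $\ln|O(\delta+i\cdot)|=-P_\delta*W$, and $P_\delta*|\hat v|^2\le C/(1+\omega^2)$ for $\delta\le1$. Letting $\delta\to0$ gives

$$\frac1{2\pi}\int W|\hat v|^2d\omega\ge\|v\|^2\ln|\gamma|.\tag{11}$$

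It remains to extend (11) to every $v\in L^2(0,D)$ for which the integral is finite. Put $W_0(\omega)=\ln(\|B\|_\infty/|B(i\omega)|)\ge0$, so that $W-W_0$ is bounded. Poisson's inequality, applied to $B$ and to $N$, gives

$$\ln\frac{|B(x+i\omega)|}{\|B\|_\infty}\le\beta|x|-(P_{|x|}*W_0)(\omega)\qquad(x\ne0).$$

Average this over a unit circle centered on the imaginary axis. Subharmonicity on the left, and Harnack's inequality on the arc $x\ge1/2$ on the right, yield $P_1*W_0\le C(1+W_0)$.

For $\chi\in C_c^\infty(\mathbb R)$, the Cauchy–Schwarz inequality gives $|\widehat{\chi v}|^2\le C\,P_1*|\hat v|^2$ on the axis. Hence $\int W_0|\widehat{\chi v}|^2<\infty$. We can therefore split $v=v_1+v_2$, with supports in $[0,2D/3]$ and $[D/3,D]$, so that both transforms lie in $L^2((1+W_0)d\omega)$.

Shift $v_1$ slightly to the right and $v_2$ slightly to the left, and mollify. The sum is in $C_c^\infty(0,D)$, and its transform converges to $\hat v$ in $L^2((1+W_0)d\omega)$ by dominated convergence. Thus (11) holds for $v$, and $|\gamma|\le\gamma_1$. ∎

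**Proposition 2.** *One has $\gamma_1<\gamma_2$.*

**Proof.** Suppose that $\gamma_1\ge\gamma_2$. For $0<\gamma<\gamma_2$, take $R$ from Proposition 1(a). Since $|N|=|B|$ on the axis, the function $\gamma N/R$ has norm at most $1$. It satisfies $\gamma N/R\equiv_D\gamma M$ and has the zeros of $M$. As $\gamma\uparrow\gamma_2$, the theorems of Montel and Hurwitz give $\Theta\equiv_D\gamma_2M$ with $\|\Theta\|_\infty\le1$ and the same zeros.

By Lemma 2, the norm $\|\Theta\|_{[D]}=1$ is attained at some $v$. This forces $|\Theta|=1$ almost everywhere on the axis and $\Theta\hat v=\hat v_1$ with $v_1\in L^2(0,D)$. So $\Theta$ is inner and extends holomorphically across the axis. It has no exponential factor, because $M$ has none. Hence $\Theta=\zeta\mathcal B$ with $|\zeta|=1$.

By (10) and (F1), $\zeta\equiv_D\gamma_2O$. This is impossible, since $O\in H^2$ implies $O(x)\to0$ as $x\to\infty$. ∎

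**Remark 2.** No choice of inner loop makes $\gamma_1$ arbitrarily large. By (7), the impulse response of $B/R$ on $(0,D)$ is the solution of $y_0=b_0+a_0*y_0$, which depends only on the plant. By Proposition 1(a), $1/\gamma_1$ is at least the norm of convolution with $y_0$ on $L^2(0,D)$.

## 5. Stability analysis

### 5.1. Characteristic functions attainable with a given window

Put

$$T=D_2+\beta,\qquad G=h_0-h=T-D-h,\qquad F^\#(s)=e^{-Ts}F(-s).$$

Thus $G$ is the length of history saved relative to exact cancellation, and $\#$ reverses impulse responses on $[0,T]$.

**Lemma 3.** *Let $D_2\ge D$ and $G>0$. A function $\Delta$ has the form (6), with real $g\in L^2(0,h)$, if and only if*

$$\Delta\in\mathcal E_T,\qquad\Delta\equiv_DA,\qquad\Delta^\#\equiv_G-\gamma N.\tag{12}$$

**Proof.** The function $\Delta_0=A-\gamma e^{-D_2s}B$ satisfies (12), because $\Delta_0^\#=A^\#-\gamma N$ and $A^\#\equiv_{T-D}0$. Another element of $\mathcal E_T$ satisfies (12) exactly when its difference from $\Delta_0$ has impulse response supported in $[D,T-G]=[D,D+h]$. ∎

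### 5.2. Construction of stabilizing gains

**Lemma 4.** *(a) Let $\lambda\in L^2(0,r)$ be real, and let $q>\|\lambda\|_{L^1}/\ln2$ be an integer. There is a stable $R\in\mathcal E_{qr}$ with $R\equiv_re^{-\hat\lambda}$.*

*(b) If $|\gamma|\,\|M\|_{[r]}<1$, there is $Y\equiv_r\gamma M$ with $\|Y\|_\infty<1$ whose impulse response is real, square integrable and compactly supported.*

*(c) Let $R\in\mathcal E_{T_1}$ be stable, and let $Y=\hat y$ with real $y\in L^2(0,T_2)$ and $\|Y\|_\infty<1$. Suppose that*

$$R\equiv_DA,\qquad YR\equiv_G\gamma N,\qquad T\ge T_1+T_2+D+G .$$

*Then $\Delta=R-(YR)^\#$ is stable and satisfies (12).*

**Proof.** (a) Write $e^{-\hat\lambda/q}=1+\hat\varphi$. Then $\varphi\in L^2$ and $\|\varphi\|_{L^1}\le e^{\|\lambda\|_{L^1}/q}-1<1$. Take $R=(1+\widehat{\varphi\mathbf 1_{(0,r)}})^q$.

(b) By (F2), there is $Y_0\equiv_r\gamma M$ with $\|Y_0\|_\infty<1$. Averaging with $\overline{Y_0(\bar s)}$ makes it real on the real axis. Then $Y_0/(1+\varepsilon s)$ has a real impulse response in $L^2$. Multiply this response by $(1-\varepsilon t)_+$. On the axis, this convolves the transform with a Fejér kernel, so its norm remains at most $\|Y_0\|_\infty$. As $\varepsilon\to0$, the resulting response converges in $L^2(0,r)$ to that of $\gamma M$. For small $\varepsilon$, correcting it on $(0,r)$ keeps the norm below $1$.

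(c) The impulse response of $(YR)^\#$ is in $L^2(T-T_1-T_2,T)$. Hence $\Delta\in\mathcal E_T$ and $\Delta\equiv_DR$. Moreover, $\Delta^\#=R^\#-YR\equiv_G-\gamma N$. Finally, $(YR)^\#/R$ belongs to $H^\infty$ and has modulus $|Y|$ on the axis. Its norm is less than $1$, so $\Delta$ is stable. ∎

**Proposition 3.** *(a) If $0<r\le D$ and $|\gamma|\,\|M\|_{[r]}<1$, then $h^*(D_2)\le h_0-r$ for all large $D_2$.*

*(b) If $0<|\gamma|<\gamma_2$, there is $\xi>0$ such that $h^*(D_2)\le h_0-(\ln D_2)/(2\xi)$ for all large $D_2$.*

**Proof.** (a) Take $R\equiv_De^{-\hat\ell}$ from Lemma 4(a) and $Y$ from Lemma 4(b). Then $YR\equiv_r\gamma N$. Apply Lemmas 4(c), 3 and 1 with $G=r$.

(b) Take $Y_0$ from Lemma 4(b) with $r=D$, and choose $E\in\mathcal E_D$ with $E\equiv_De^{\hat\ell}$. Then

$$Y_0=\gamma NE+e^{-Ds}\hat z$$

for some real $z\in L^1(0,\infty)$.

Consider the functions with transforms $\gamma N\hat\psi/p$, where $\psi\in C_c^\infty(0,\infty)$ and $p$ is a real polynomial for which $N/p$ is entire. They are smooth and compactly supported, since $N/p$ is the transform of a function in $L^2(0,\beta)$. They form a linear space, as one sees by passing to a least common multiple of the denominators. This space is invariant under right translations.

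Any zero of $N$ can be removed by a choice of $p$, so the transforms have no common zero. Taking $p=1$ and an approximate identity for $\psi$ shows that the functions do not all vanish near $0$. By (F3), they approximate $z$ in $L^1$. After taking real parts, we obtain

$$Y=\gamma N\Psi,\qquad\Psi=E+e^{-Ds}\hat\psi/p,\qquad\|Y\|_\infty<1 .$$

The impulse response of $Y$ is real and lies in $L^2(0,T_2)$ for some $T_2$ independent of $D_2$.

The function $\Psi$ may have zeros and poles in $\mathbb C_+$. However, for large $\xi$ we have $\Psi=1-\hat\chi$ on $\operatorname{Re}s\ge\xi$, with $e^{-\xi t}\chi\in L^2$ and $\|e^{-\xi t}\chi\|_{L^1}\le1/2$. Put $\lambda=-\sum_{j\ge1}\chi^{*j}/j$. Then $\Psi=e^{\hat\lambda}$ in that half-plane, $\lambda$ is locally square integrable, and

$$\lambda=\ell\ \text{ on }(0,D),\qquad\|\lambda\|_{L^1(0,G)}\le e^{\xi G}\ln2 .$$

Let $G\ge D$, and apply Lemma 4(a) to the restriction of $\lambda$ to $(0,G)$. We obtain a stable $R\in\mathcal E_{T_1}$, with $T_1\le G(e^{\xi G}+1)$, whose impulse response agrees with that of $1/\Psi$ on $[0,G)$. Consequently, $R\equiv_DA$ and $YR\equiv_G\gamma N$.

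For $G=(\ln D_2)/(2\xi)$, we have $T_1=O(\sqrt{D_2}\ln D_2)$. Lemma 4(c) therefore applies for large $D_2$, and Lemmas 3 and 1 give the claim. ∎

### 5.3. A necessary condition

Suppose that $\Delta$ is stable and satisfies (12). The function $\Theta=-\Delta^\#/\Delta$ belongs to $H^\infty$ and has modulus $1$ on the axis. Thus

$$\|\Theta\|_\infty=1,\qquad\Theta\Delta\equiv_G\gamma N.\tag{13}$$

On the axis, the inward derivative of $\ln|\Theta|$ equals $-T-2\operatorname{Re}(\Delta'/\Delta)$ and is nonpositive. Since $\Delta'/\Delta\in H^\infty$, it follows that

$$\operatorname{Re}\frac{\Delta'}{\Delta}\ge-\frac T2\quad\text{in }\mathbb C_+.\tag{14}$$

**Proposition 4.** *Let $\gamma\neq0$ and $\sigma\in\mathbb R$. Consider state delays $D_{2,j}\to\infty$, windows $h_j$ with $(D_{2,j}-h_j)/\ln D_{2,j}\to\infty$, and gains $g_j\in L^2(0,h_j)$. If the corresponding functions (6) have no zero in $\operatorname{Re}s\ge\sigma/D_{2,j}$, then $|\gamma|e^{-\sigma}\le\gamma_1$.*

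**Proof.** Put $\varepsilon_j=\sigma/D_{2,j}$ and $\tilde\gamma=\gamma e^{-\sigma}$. Let $\Delta_j(s)$ be the $j$th characteristic function evaluated at $s+\varepsilon_j$. It is stable and has the form (6), with $\gamma$ replaced by $\tilde\gamma$ and with $a,b$ multiplied by $e^{-\varepsilon_jt}$. The associated functions

$$\ell_j=e^{-\varepsilon_jt}\ell,\qquad N_j(s)=e^{-\beta s}B(\varepsilon_j-s)$$

satisfy $\hat\ell_j\to\hat\ell$ and $N_j\to N$ in $H^\infty$. The derivatives $\hat\ell_j'$ and $N_j'$ are uniformly bounded in $\mathbb C_+$. Also, $G_j/\ln T_j\to\infty$.

Let $\Theta_j=-\Delta_j^\#/\Delta_j$. By (13), $\Theta_j\equiv_D\tilde\gamma N_je^{\hat\ell_j}$ for large $j$. Along a subsequence, $\Theta_j$ converges locally uniformly to a function $\Theta$ with

$$\|\Theta\|_\infty\le1,\qquad\Theta\equiv_D\tilde\gamma M .$$

In particular, $\Theta\ne0$. By Proposition 1(b), it suffices to prove that $\Theta$ and $N$ have the same zeros in $\mathbb C_+$.

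*Step 1: a bound independent of the gain.* Let $\rho_j=\Delta_j'/\Delta_j+\hat\ell_j'$, the logarithmic derivative of $\Delta_je^{\hat\ell_j}$. The impulse response of $\Delta_je^{\hat\ell_j}-1$ vanishes on $(0,D)$ and has a finite first moment. Hence $\rho_j\equiv_D0$.

By (14), $\operatorname{Re}\rho_j>-T_j$ for large $j$. So $\rho_j/(\rho_j+2T_j)$ has norm at most $1$ and lies in $e^{-Ds}H^\infty$. Its modulus is therefore at most $e^{-D\operatorname{Re}s}$, which gives

$$\left|\frac{\Delta_j'(s)}{\Delta_j(s)}\right|\le\frac{2T_j}{e^{D\operatorname{Re}s}-1}+C.\tag{15}$$

*Step 2: a small Wronskian.* By (12), $\Theta_j\Delta_j=\tilde\gamma N_j+Z_j$, where $Z_j$ is the transform of a finite measure on $[G_j,T_j]$. Hence

$$\Omega_j:=N_j\Theta_j'-N_j'\Theta_j+N_j\Theta_j\frac{\Delta_j'}{\Delta_j}=\frac{N_jZ_j'-N_j'Z_j}{\Delta_j}.$$

The second expression shows that $e^{G_js}\Omega_j\in H^\infty$ for each $j$. The first expression, (15) and Cauchy's estimate for $\Theta_j'$ give $|\Omega_j|\le C_\delta T_j$ on the line $\operatorname{Re}s=\delta>0$. By the maximum principle,

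$$|\Omega_j(s)|\le C_\delta T_je^{-G_j(\operatorname{Re}s-\delta)}\qquad(\operatorname{Re}s\ge\delta).$$

Since $G_j/\ln T_j\to\infty$ and $\delta$ is arbitrary, $\Omega_j\to0$ locally uniformly in $\mathbb C_+$.

*Step 3: counting zeros.* On any circle in $\mathbb C_+$ that avoids the zeros of $N\Theta$,

$$\frac{\Theta_j'}{\Theta_j}-\frac{N_j'}{N_j}+\frac{\Delta_j'}{\Delta_j}=\frac{\Omega_j}{N_j\Theta_j}\longrightarrow0$$

uniformly. The integral of $\Delta_j'/\Delta_j$ over the circle vanishes, because $\Delta_j$ is stable. In the limit, $\Theta$ and $N$ have equally many zeros inside every such circle. This proves the proposition. ∎

### 5.4. Proofs of the main results

**Proof of Theorem 1.** The inequalities for the thresholds were established in Section 4.

(i) Choose $\gamma'\in(|\gamma|,\gamma_1)$, and take $R$ from Proposition 1(a) for $\gamma'$. Define $g\in L^2(0,T_0-D)$ by $R=A-e^{-Ds}\hat g$. Then

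$$\Delta=R\,(1-\gamma e^{-D_2s}B/R)\tag{16}$$

is stable for every $D_2>0$.

(ii) The lower bound on $D_2-h^*$ is Proposition 3(b), since $h_0\le D_2$. If the upper bound failed, there would be stabilizing windows with $(D_{2,j}-h_j)/\ln D_{2,j}\to\infty$ and $D_{2,j}\to\infty$. Proposition 4 with $\sigma=0$ would give $|\gamma|\le\gamma_1$, a contradiction.

(iii) Let $D_2\ge D$, and suppose that some stabilizing window has $G>r_\gamma$. By (13), $\|\gamma N/\Delta\|_{[G]}\le1$. On the other hand, $N/\Delta\equiv_DM$ and $r_\gamma\le D$, so $\|\gamma N/\Delta\|_{[r_\gamma]}=1$. This contradicts the strict monotonicity in Lemma 2. Hence $h^*\ge h_0-r_\gamma$. Proposition 3(a), applied to every $r<r_\gamma$, gives the limit. ∎

**Proof of Theorem 2.** Fix $0<\gamma'<\gamma_1$, and take $R$ and $g$ as in (i) for this $\gamma'$. This gain is admissible for large $D_2$, because $h\to\infty$. By uniform continuity, there is $\delta>0$ such that $R\ne0$ and $|\gamma'B/R|<1$ on $\operatorname{Re}s\ge-\delta$. By (16), every zero of $\Delta$ satisfies

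$$\operatorname{Re}s\le\max\{-\delta,\ \ln(|\gamma|/\gamma')/D_2\}.$$

Letting $D_2\to\infty$ and then $\gamma'\uparrow\gamma_1$ gives $\limsup D_2\alpha^*\le\ln(|\gamma|/\gamma_1)$.

If $\sigma>\liminf D_2\alpha^*$, Lemma 1 provides a sequence to which Proposition 4 applies. Hence $\sigma\ge\ln(|\gamma|/\gamma_1)$, which gives the opposite inequality. ∎

## 6. An explicit example

Take $f=0$, $c=1$ and $k_0=k_1=0$. Then $A=1$, $\beta=1$ and $h_0=D_2-D_1$, while

$$B(s)=N(s)=M(s)=\frac{1-e^{-s}}s,\qquad W(\omega)=-\ln\left|\frac{\sin(\omega/2)}{\omega/2}\right|.$$

For a unit vector $v\in L^2(0,D)$ we have $|\hat v(i\omega)|^2\le D$. So at least half of the probability measure $|\hat v|^2d\omega/2\pi$ lies in $|\omega|\ge\pi/(2D)$. There $W\ge\pi^2/(96D^2)$, and $W\ge0$ everywhere.

For $r\le1$, the operator associated with $M$ on $L^2(0,r)$ is integration, whose norm is $2r/\pi$. Since $D>1$, we conclude that

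$$1<e^{\pi^2/(192D^2)}\le\gamma_1<\gamma_2<\frac\pi2 .$$

For $\gamma>1$, the open loop is unstable at every $D_2$, since $\Delta(0)=1-\gamma<0$ when $g=0$. If $1<\gamma<\gamma_1$, a single controller with a finite window stabilizes all these plants. If $|\gamma|\ge\pi/2$, then

$$h^*(D_2)=D_2-D_1-\frac{\pi}{2|\gamma|}+o(1).$$

## 7. Conclusion

For a fixed inner loop and a long state delay, the least stabilizing outlet window is either bounded or covers all but at most a logarithmic part of the recycle line, provided $|\gamma|\ne\gamma_1$. The first threshold is given by a quadratic form with a logarithmic symbol. The second is given by the norm of a convolution built from the time-reversed recycle response.

We have not determined the least window at $|\gamma|=\gamma_1$, or whether $(D_2-h^*)/\ln D_2$ converges in the middle regime. The lower bounds do not cover inner loops that are retuned with $D_2$, nor nonlinear or time-varying controllers.

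## References

[1] S. Zhong, J. Qi, Stabilization of first-order partial integro-differential equations with concurrent input and state delays, arXiv:2608.02851 (2026).

[2] M. Krstic, A. Smyshlyaev, Backstepping boundary control for first-order hyperbolic PDEs and application to systems with actuator and sensor delays, Systems Control Lett. 57 (2008) 750–758.

[3] J. Qi, S. Dubljevic, W. Kong, Output feedback compensation to state and measurement delays for a first-order hyperbolic PIDE with recycle, Automatica 128 (2021) 109565.

[4] I. Karafyllis, M. Krstic, On the relation of delay equations to first-order hyperbolic partial differential equations, ESAIM Control Optim. Calc. Var. 20 (2014) 894–923.

[5] J. Auriol, Stabilization of integral delay equations by solving Fredholm equations, arXiv:2405.08634 (2024).

[6] A. Braun, J. Auriol, L. Brivadis, Stabilization of integral difference equations by solving a corona problem, arXiv:2603.18703 (2026).

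[7] M. Lichtner, M. Wolfrum, S. Yanchuk, The spectrum of delay differential equations with large delay, SIAM J. Math. Anal. 43 (2011) 788–802.

[8] Q. I. Rahman, G. Schmeisser, Analytic Theory of Polynomials, Oxford University Press, 2002.

[9] M. Vidyasagar, Control System Synthesis: A Factorization Approach, MIT Press, 1985.

[10] S. Gümüşsoy, H. Özbay, Sensitivity minimization by strongly stabilizing controllers for a class of unstable time-delay systems, IEEE Trans. Automat. Control 54 (2009) 590–595.

[11] K. Zhou, P. P. Khargonekar, On the weighted sensitivity minimization problem for delay systems, Systems Control Lett. 8 (1987) 307–312.

[12] P. Bernard, M. Krstic, Adaptive output-feedback stabilization of non-local hyperbolic PDEs, Automatica 50 (2014) 2692–2699.

[13] J. B. Garnett, Bounded Analytic Functions, Academic Press, 1981.

[14] R. P. Boas, Entire Functions, Academic Press, 1954.

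[15] D. Sarason, Generalized interpolation in $H^\infty$, Trans. Amer. Math. Soc. 127 (1967) 179–203.

[16] B. Nyman, On the One-Dimensional Translation Group and Semi-Group in Certain Function Spaces, Thesis, Uppsala University, 1950.
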